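# A Volume Proof of Convergence for the Reformulation-Linearization Algorithm in Bilinear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sherali and Alameddine showed that their branch-and-bound algorithm, based on the Reformulation-Linearization Technique (RLT), converges for every feasible bilinear program with linear constraints and finite variable bounds. We give a short proof of this theorem that uses no infinite branches, subsequences or limit points. Two bound-factor products per bilinear term force each cut to stay away from the ends of its interval, by a distance proportional to the current optimality gap. Since the boxes cannot overlap, adding their volumes bounds the gap. The proof covers all three of the original branching rules. It also shows that the gap after $k$ cuts is at most $C(k+1)^{-1/N}$, where $C$ is explicit and $N$ is the number of variables eligible for branching. For the weakest admissible relaxation, with branching on one set of variables, an example attains this bound within a factor of four.

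**Key words.** Bilinear programming, global optimization, branch-and-bound, reformulation-linearization technique, rate of convergence.

## 1. Introduction

We study the bilinear program

$$\text{BLP:}\quad \text{Minimize } \Phi(x,y)\equiv c^tx+d^ty+x^tGy\quad\text{subject to } (x,y)\in Z\cap\Omega ,$$

where $x\in R^n$, $y\in R^m$, $G=[g_{ij}]$, the polyhedron $Z$ is given by linear inequalities and equations, and $\Omega$ is a compact box in the nonnegative orthant. We suppose that $Z\cap\Omega\ne\emptyset$ and write $z^*$ for the optimal value.

Branching at the solution of a relaxation goes back to Falk and Soland [4]. Al-Khayyal and Falk [1] applied it to jointly constrained bilinear programs, with lower bounds from the inequalities associated with McCormick [6]. Sherali and Alameddine [7] strengthened the bounds by RLT and cut only one interval at a time. Their main result [7, Theorem 3] states that the algorithm either stops at an optimum or produces monotone upper and lower bounds tending to $z^*$.

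The difficulty is that the boxes need not shrink to points. The proof in [7], whose framework follows Horst [5], selects an infinite branch, then a subsequence on which one bilinear term recurs, and then a convergent subsequence of solutions and bounds. It shows that the limiting solution lies at an end of the limiting interval, so that the term is exact there. The related proofs known to us, for polynomial programs [8] and for general rectangular subdivisions [9], also pass to a limit along nested boxes.

We replace this argument by one inequality and a count. While the gap is large, the algorithm cannot create a thin box, and only so many thick boxes fit in $\Omega$. The inequality is a quantitative form of [7, Theorem 2], which says that cuts are interior. Counting boxes is an established idea. Balakrishnan, Boyd and Balemi [2] use volumes to analyze bisection of a longest edge, where the rule itself controls the shape of the boxes. Closer to our setting, Udell and Boyd [10] bound the number of subproblems for separable sigmoidal objectives when branching is guided by the relaxed solution. Our contribution is to show that such a count proves the theorem of [7] for the unmodified algorithm, and supplies a rate. No result from these papers is assumed.

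Section 2 describes the relaxations, and Section 3 states the algorithm and proves convergence. Section 4 examines the sharpness of the rate, and Section 5 records some extensions.

Throughout, $\nu[P]$ is the optimal value of a problem $P$. The intervals of $x_i$ and $y_j$ in $\Omega$ have lengths $\Delta_i$ and $\Delta'_j$, and

$$C=mn\max_{i,j}|g_{ij}|\,\Delta_i\Delta'_j .$$

The *relative length* of an interval for a variable is its length divided by the length of that variable's interval in $\Omega$. If the variable is fixed in $\Omega$, its relative length is taken to be $1$. The *volume* of a box is the product of the relative lengths of its edges, so $\Omega$ has volume $1$.

## 2. The Reformulation-Linearization Technique

Let $B=\{(x,y): l\le x\le u,\ L\le y\le U\}$ be a box contained in $\Omega$.

### REFORMULATION PHASE

The *factors* for $B$ are $x_i-l_i$, $u_i-x_i$, $y_j-L_j$, $U_j-y_j$, and the slacks of the inequalities defining $Z$. An *RLT scheme* is a finite list of products of factors, each of which is constrained to be nonnegative. The same list is used for every box, with the bounds of that box inserted. We require two things of it.

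(i) It contains every factor, and every subproduct of each of its members. For pairwise products, this says only that the linear inequalities are retained.

(ii) As in [7, (2.7)], it contains for each $(i,j)$ the products

$$\begin{aligned}&(x_i-l_i)(y_j-L_j)\ \text{ and }\ (u_i-x_i)(U_j-y_j)&&\text{if } g_{ij}\ge0,\\ &(x_i-l_i)(U_j-y_j)\ \text{ and }\ (u_i-x_i)(y_j-L_j)&&\text{if } g_{ij}<0.\end{aligned}\tag{2.1}$$

The equations of $Z$ are retained, together with any fixed selection of their products with monomials. Thus the full relaxation of [7] is covered, as is any fixed part of it that keeps the original constraints and (2.1).

### LINEARIZATION PHASE

Replace each monomial of degree at least two by a new variable, writing $w_{ij}$ for $x_iy_j$. This operation is linear on polynomials. The problem $\mathrm{LP}(B)$ minimizes

$$\Phi_L(x,y,w)\equiv c^tx+d^ty+\sum_{i,j}g_{ij}w_{ij}$$

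subject to the linearized constraints. The scheme may also impose the simple bounds $l_iL_j\le w_{ij}\le u_iU_j$ and their analogues for the other new variables.

Put $e_{ij}=g_{ij}(x_iy_j-w_{ij})$, so that $\Phi-\Phi_L=\sum_{i,j}e_{ij}$. The linearization of $(x_i-a)(y_j-b)$ equals $(x_i-a)(y_j-b)-(x_iy_j-w_{ij})$. Hence the constraints from (2.1) give

$$e_{ij}\le g_{ij}(x_i-a)(y_j-b)\tag{2.2}$$

for two *opposite corners* $(a,b)$ of $[l_i,u_i]\times[L_j,U_j]$. These corners are $(l_i,L_j)$ and $(u_i,U_j)$ if $g_{ij}\ge0$, and $(l_i,U_j)$ and $(u_i,L_j)$ otherwise.

**LEMMA 1.** *Let $B'\subseteq B$ be boxes in $\Omega$ that meet $Z$. Then* $\mathrm{LP}(B)$ *has an optimal solution, and*

$$\nu[\mathrm{LP}(B)]\le\min_{Z\cap B}\Phi,\qquad \nu[\mathrm{LP}(B)]\le\nu[\mathrm{LP}(B')].$$

*Proof.* A point of $Z\cap B$, together with the values of its monomials, is feasible for $\mathrm{LP}(B)$ and has $\Phi_L=\Phi$. Since $B$ is bounded, (2.2) bounds $\Phi_L$ from below. This gives existence and the first inequality.

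For the second, each factor for $B$ is the corresponding factor for $B'$ plus a nonnegative constant. By (i), each listed product for $B$ therefore expands into a nonnegative combination of $1$ and listed products for $B'$, and linearization preserves this identity. The equations do not depend on the box, and the simple bounds only tighten because $l,L\ge0$. So every feasible point of $\mathrm{LP}(B')$ is feasible for $\mathrm{LP}(B)$. □

## 3. The Branch-and-Bound Algorithm

### SELECTION OF THE CUT

Given a solution $(\bar x,\bar y,\bar w,\dots)$ of $\mathrm{LP}(B)$, choose $(p,q)$ maximizing $e_{ij}$ at that solution. Then cut $B$ in two, either at $x_p=\bar x_p$ or at $y_q=\bar y_q$.

Rule 1 of [7] decides between these cuts by comparing the sums of row $p$ and column $q$ of $[e_{ij}]$. Rule 2 compares the sums of absolute values. Rule 3 always cuts $x_p$, or always cuts $y_q$. We allow any way of deciding, and let $N$ be the number of variables eligible to be cut. Thus $N=n+m$ for Rules 1 and 2, while $N=n$ or $N=m$ for Rule 3.

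**THEOREM 1.** *Suppose that $\eta\equiv\Phi(\bar x,\bar y)-\Phi_L(\bar x,\bar y,\bar w)>0$. Then $C,\Delta_p,\Delta'_q>0$, and each of the intervals*

$$[l_p,\bar x_p],\quad[\bar x_p,u_p],\quad[L_q,\bar y_q],\quad[\bar y_q,U_q]$$

*has relative length at least $\eta/C$.*

*Proof.* For either corner $(a,b)$ in (2.2),

$$0<\eta\le mn\,e_{pq}\le mn\,|g_{pq}|\,|\bar x_p-a|\,|\bar y_q-b| .$$

Hence $C,\Delta_p,\Delta'_q>0$, and

$$\frac{\eta}{C}\le\frac{|\bar x_p-a|}{\Delta_p}\cdot\frac{|\bar y_q-b|}{\Delta'_q}.$$

Both fractions on the right are at most $1$, so each is at least $\eta/C$. The two opposite corners account for all four endpoints. □

### STATEMENT OF THE ALGORITHM

At stage $k$ we have a partition $\mathcal P_k$ of $\Omega$ into $k+1$ boxes, starting from $\mathcal P_0=\{\Omega\}$. The problem $\mathrm{LP}(B)$ is solved when $B$ is created.

*Bounding Step.* Let $\mathrm{LB}_k=\min\{\nu[\mathrm{LP}(B)]:B\in\mathcal P_k\}$. Let the incumbent $(x^k,y^k)$ be a best feasible point found so far, and put $\mathrm{UB}_k=\Phi(x^k,y^k)$. The candidates include the $(x,y)$-parts of all the LP solutions, and may include points supplied by a heuristic.

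*Termination Test.* Stop if $\mathrm{LB}_k\ge\mathrm{UB}_k$.

*Branching Step.* Select a box attaining $\mathrm{LB}_k$, and cut it as above to obtain $\mathcal P_{k+1}$.

Both new boxes contain $(\bar x,\bar y)\in Z$, so Lemma 1 applies to every box generated.

**REMARK 1.** In [7], boxes whose bound is at least $\mathrm{UB}_k$ are discarded, and the algorithm stops when none remain. Since $\mathrm{UB}_k$ never increases, such a box cannot attain the minimum at any later nonterminal stage. Keeping it in $\mathcal P_k$ therefore changes neither the cuts, nor the bounds at nonterminal stages, nor the stopping stage.

### PROOF OF CONVERGENCE

**THEOREM 2** (Main Theorem). *For any RLT scheme as in Section 2, the algorithm either stops with an optimal incumbent, or generates nonincreasing upper bounds and nondecreasing lower bounds with*

$$\lim \mathrm{LB}_k=\lim \mathrm{UB}_k=z^*.$$

*Moreover, at every nonterminal stage $k$,*

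$$\mathrm{UB}_k-\mathrm{LB}_k\le C\,(k+1)^{-1/N}.\tag{3.1}$$

*Proof.* Since $\mathcal P_k$ covers $\Omega$, Lemma 1 shows that $\mathrm{LB}_k\le z^*\le\mathrm{UB}_k$ and that $\mathrm{LB}_k$ is nondecreasing. By definition $\mathrm{UB}_k$ is nonincreasing. Thus the incumbent is optimal at termination, the gap $\delta_k=\mathrm{UB}_k-\mathrm{LB}_k$ is nonincreasing, and only (3.1) remains to be proved.

Let $k$ be nonterminal. At each stage $s\le k$, the solution in the selected box has $\Phi\ge\mathrm{UB}_s$ and $\Phi_L=\mathrm{LB}_s$, so $\eta\ge\delta_s\ge\delta_k>0$. By Theorem 1, both intervals created at that stage have relative length at least $\delta_k/C$. In particular, $\delta_k/C\le1$.

Each edge of a box in $\mathcal P_k$ is either one of these intervals or an uncut interval of relative length $1$, and at most $N$ edges of the box are of the first kind. Each of the $k+1$ boxes therefore has volume at least $(\delta_k/C)^N$. Their volumes add up to $1$, whence

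$$(k+1)\,(\delta_k/C)^N\le1 .\qquad\square$$

This establishes [7, Theorem 3], together with its extension to Rule 3 [7, Corollary 3]. It also shows that, if the algorithm is stopped once the gap is at most $\varepsilon>0$, it makes at most $(C/\varepsilon)^N$ cuts.

The remaining convergence statement of [7], its Corollary 2, follows by adding lengths in place of volumes.

**COROLLARY 1.** *Let $\xi^0,\xi^1,\dots$ be the $(x,y)$-parts of the LP solutions along an infinite branch of the tree. Then*

$$\sum_{h\ge0}\,[\Phi(\xi^h)-z^*]\le CN .$$

*In particular, every accumulation point of $\{\xi^h\}$ solves* BLP.

*Proof.* Each box on the branch is selected at some stage, so its LP value is at most $z^*$. By Theorem 1, the nonnegative number $\Phi(\xi^h)-z^*$ is then at most $C$ times the relative length of the interval that the branch leaves behind at this cut. For any one variable, these intervals have disjoint interiors, so their relative lengths total at most $1$. This proves the inequality. The last assertion holds because $\Phi$ is continuous and $Z\cap\Omega$ is closed. □

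## 4. Sharpness of the Rate for a Special Instance

Under Rule 3, the exponent in (3.1) depends only on the dimension of the set of variables being cut. The next result shows that it cannot be improved under the hypotheses of Theorem 2.

**THEOREM 3.** *Let $m=2$, $\Omega=[0,1]^{n+2}$, $Z=\{(x,y):y_1=y_2\}$, and*

$$\Phi(x,y)=(x_1+\dots+x_n)(y_1-y_2).$$

*Use only the linear constraints and the products* (2.1), *and cut only $x$-variables. Then the algorithm never stops, and for every $k$,*

$$\frac n2\,(k+1)^{-1/n}\le\mathrm{UB}_k-\mathrm{LB}_k\le2n\,(k+1)^{-1/n}.$$

*Proof.* Since $\Phi$ vanishes on $Z$, we have $\mathrm{UB}_k=0$. In a box with $x$-intervals $[l_i,u_i]$, take

$$x_i=\frac{l_i+u_i}{2},\qquad y_1=y_2=\frac12,\qquad w_{i1}=\frac{l_i}{2},\qquad w_{i2}=\frac{u_i}{2}.$$

Both sides of each inequality (2.2) equal $(u_i-l_i)/4$. The point is therefore feasible, and its value is $-\frac12\sum_i(u_i-l_i)$.

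Some box of $\mathcal P_k$ has volume at least $1/(k+1)$. For this box, the arithmetic-geometric mean inequality gives $\sum_i(u_i-l_i)\ge n(k+1)^{-1/n}$. This proves the lower bound on the gap and excludes termination. The upper bound is (3.1) with $C=2n$ and $N=n$. □

The restriction on the scheme matters here. Multiplying $y_1=y_2$ by each $x_i$ gives $w_{i1}=w_{i2}$, which solves this instance at the root. We make no claim that (3.1) is sharp for the full relaxation, or for Rules 1 and 2.

## 5. Summary and Extensions

Convergence of the algorithm rests on two facts: the bounds are valid and monotone, and no cut creates an interval of relative length less than the current gap divided by $C$. The same facts hold in several variants.

**REMARK 2.** *Filtered constraints.* The additional products may vary from node to node, provided that the original constraints, the bounds of the box, and (2.1) are kept. Assign to each box the larger of its LP value and its parent's bound. These bounds are valid and monotone, and the selected solution has $\Phi_L\le\mathrm{LB}_s$, which is all that the proofs of Theorem 2 and Corollary 1 need. We never infer lower-order products from higher-order ones, so the nondegeneracy condition identified by Barros-González et al. [3] for that inference is not required.

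**REMARK 3.** *Four-way cuts.* If both $x_p$ and $y_q$ are cut, as in [1], Theorem 1 applies to all four new intervals. There are then $3k+1$ boxes at stage $k$, and (3.1) holds with $3k+1$ in place of $k+1$.

**REMARK 4.** *Biconvex objectives.* The terms $c^tx$ and $d^ty$ may be replaced by continuous convex functions on $\Omega$, kept unchanged in the relaxation. They cancel in $\Phi-\Phi_L$. The relaxation still attains its minimum, since its projection onto $(x,y,\sum g_{ij}w_{ij})$ is a polyhedron on which $(x,y)$ is bounded and the last coordinate is bounded below. Theorem 2 therefore holds with the same constant $C$.
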